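# SPECTRAL ESTIMATION OF MANY LATENT COMPONENTS FROM FOUR SLABS

Claude

*Autonomous unpublished manuscript*

We estimate the rank-$p$ decomposition of a $p\times p\times(\kappa+1)$ array when $\kappa$ is fixed and $p$ is large. This amounts to jointly diagonalizing non-normal matrices whose eigenvalues are crowded. Our estimator combines the slabs with anticommuting coefficients and runs in polynomial time. Suppose that the factor matrices are well conditioned, the joint eigenvalues are evenly separated, and the noise is Gaussian with known covariance. Then four slabs suffice to recover every component, up to a small error, at a noise variance of order $1/p$. For white noise this is a constant signal-to-noise ratio. No estimator can tolerate more than order $1/(p\log p)$ with three slabs, or $1/p^2$ with two. We also obtain asymptotically linear representations that hold as $p$ grows. An application is a heteroskedastic factor model with Gaussian-type concentration, where order $p$ observations suffice.

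*AMS subject classifications:* 15A18, 15A69, 60B20, 62H25.

*Keywords and phrases:* Clifford algebra, joint diagonalization, latent structure, minimax risk, three-way array.

## 1. Introduction

Many latent structures are identified because an observable three-way array has a unique decomposition (Kruskal [1977]). Bonhomme, Jochmans and Robin [2014; 2016] turned this fact into an estimator. They transform the slabs of the array into non-normal matrices with common eigenvectors, diagonalize them jointly by least squares, and derive distribution theory for a fixed number of components, $p$. Older methods, such as those of Anderson [1954] and Leurgans, Ross and Abel [1993], use a pencil of only two matrices. With $p$ fixed, both approaches converge at the same rate. The theory therefore does not say how many components can be estimated, or whether using the slabs jointly changes that number.

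The difficulty with large $p$ is crowding. With $\kappa+1$ slabs, the joint eigenvalues are $p$ points in a bounded subset of $\mathbb R^\kappa$, so their smallest gap is $O(p^{-1/\kappa})$. White noise of variance $s^2$ has spectral norm of order $s\sqrt p$. An argument that compares these two quantities needs $s^2\lesssim p^{-1-2/\kappa}$.

In this paper we show that the noise can be far larger than the gaps. For well-conditioned factor matrices, evenly separated eigenvalues and white Gaussian noise, the critical variances are as follows.

| Slabs | Comparison of noise and gap | Critical order of $s^2$ |
|---|---|---|
| 2 | $p^{-3}$ | $p^{-2}$, up to a logarithm |
| 3 | $p^{-2}$ | $(p\log p)^{-1}$ |
| $\kappa+1\ge4$ | $p^{-1-2/\kappa}$ | $p^{-1}$ |

Below the critical order an explicit estimator recovers all components. Above it, no estimator has nonvanishing average correlation with them. The guarantees hold component by component, and require neither symmetry of the slabs nor orthogonality of the factors.

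Existing guarantees concern other regimes. Bhaskara et al. [2014], He and Kressner [2024], and He, Kressner and Plestenjak [2024] study random linear combinations of the slabs under small perturbations. Beltrán, Breiding and Vannieuwenhoven [2019] show that reduction to a pencil is numerically unstable. Ma, Shi and Steurer [2016] and Schramm and Steurer [2017] tolerate noise of constant spectral norm for components that are orthogonal in every direction, which requires at least $p$ slabs. Bi et al. [2026] study the passage from quadratic to linear sample size in multi-environment independent component analysis, where the slabs are symmetric covariance matrices.

Several of our ingredients have a history. Clifford algebras were used to study commuting operators by McIntosh and Pryde [1987], and almost commuting Hermitian matrices by Loring [2015]. Kothari, Moitra and Wein [2024] decompose tensors with the related Koszul–Young flattenings. That two is the critical dimension for a disordered Dirac operator is familiar in physics (Fradkin [1986]). Our main condition resembles the one that delimits the spectrum of a deformed random matrix (Bordenave and Capitaine [2016]). Removing bias by adding imaginary noise comes from the measurement-error literature (Novick and Stefanski [2002]). The lower bound adapts the argument of Mermin and Wagner [1966]. Our contribution is the estimator, its analysis when the noise exceeds the gaps, and the resulting thresholds.

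Our noise condition is not designed for the multinomial errors of a contingency table. We make no claim about that case, or about the least-squares minimizer itself when $p$ grows. Proofs are in the Appendix.

## 2. Identification via a Clifford resolvent

**2.1. Setting and notation.** Write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $e_i$ for the coordinate vectors. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$. Let $p\ge2$. The slabs are
$$S_0=AB^\top,\qquad S_k=AD_kB^\top,\qquad D_k=\operatorname{diag}(x_{1k},\dots,x_{pk}),\quad k=1,\dots,\kappa .$$
Here $S_0$ plays the role of the marginalization in Bonhomme, Jochmans and Robin [2014].

**ASSUMPTION 1 (rank).** *The real $p\times p$ matrices $A$ and $B$ are invertible, and $x_i=(x_{i1},\dots,x_{i\kappa})\in[0,1]^\kappa$ for all $i$.*

The matrices $S_kS_0^{-1}=AD_kA^{-1}$ have the columns $a_i$ of $A$ as common eigenvectors and the $x_i$ as joint eigenvalues. We estimate the $x_i$ and the directions of the $a_i$. The columns of $B$ follow on transposing the slabs. Put
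$$\rho_{ij}=|x_i-x_j|,\qquad \delta_i=\min_{j\ne i}\rho_{ij}.$$

**2.2. Identification.** Fix traceless skew-Hermitian $d\times d$ matrices $J_1,\dots,J_\kappa$ such that
$$J_k^2=-I,\qquad J_kJ_m=-J_mJ_k\quad(k\ne m).$$
For $\kappa\le3$ one can take $d=2$ and use the usual representation of the quaternion units. Tensor products of Pauli matrices give such a family for every $\kappa$. Write $J(v)=\sum_kv_kJ_k$. For a $dp\times dp$ matrix $T$, let $\operatorname{sc}T$ be the average of its $d$ diagonal $p\times p$ blocks. Then $\|\operatorname{sc}T\|\le\|T\|$.

Choose a bandwidth $r\in(0,1]$. For $y\in[0,1]^\kappa$ define
$$M(y)=rI\otimes S_0+\sum_kJ_k\otimes(S_k-y_kS_0),\qquad T(y)=r(I\otimes S_0)M(y)^{-1},\tag{2.1}$$
and
$$F(y)=\operatorname{sc}T(y),\qquad G_k(y)=\operatorname{sc}[(J_k\otimes I)T(y)].\tag{2.2}$$

We have $M(y)=(I\otimes A)H(I\otimes B^\top)$, where $H$ acts on $\mathbb C^d\otimes e_j$ as $h_j=rI+J(x_j-y)$. Anticommutation gives
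$$h_j^*h_j=(r^2+|x_j-y|^2)I,\qquad h_j^{-1}=\frac{rI-J(x_j-y)}{r^2+|x_j-y|^2}.\tag{2.3}$$
Since $T(y)=(I\otimes A)\,rH^{-1}(I\otimes A^{-1})$, taking traces proves the following.

**LEMMA 1 (identification).** *Let Assumption 1 hold and put $f_j(y)=r^2/(r^2+|x_j-y|^2)$. Then*
$$F(y)=A\operatorname{diag}_j[f_j(y)]A^{-1},\qquad G_k(y)=A\operatorname{diag}_j\Big[f_j(y)\frac{x_{jk}-y_k}{r}\Big]A^{-1}.$$

Thus $F(y)$ is a spectral window centered at $y$. If $x_i$ is the only eigenvalue in the window, then $a_i$ is the leading eigenvector of $F(y)$.

Two features of this construction matter for estimation. The matrix $M(y)$ is square and linear in the slabs. Moreover, $\|H^{-1}\|_F^2=d\sum_j(r^2+|x_j-y|^2)^{-1}$. For evenly spread eigenvalues this sum stays of order $p$, down to the scale of the gaps, exactly when $\kappa\ge3$.

## 3. Estimation by spectral windows

**3.1. The windows.** Let $\widehat S_k$ be possibly complex estimators of the slabs. Hats on $M,T,F,G_k$ denote substitution of these estimators in (2.1)–(2.2). Put
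$$E_k=A^{-1}(\widehat S_k-S_k)B^{-\top},\qquad E=(E_0,\dots,E_\kappa),\qquad \ell=\lceil C_1\log(p/r)\rceil,$$
where $C_1$ is a sufficiently large constant depending on $\kappa$.

**ASSUMPTION 2 (noise).** *$E=\varphi(g)$ for a standard Gaussian vector $g$ and a locally Lipschitz map $\varphi$, and $E$ has $\ell$ finite moments. Moreover:*

*(i) $L=\sup_{|v|=1}\|\varphi'(g)v\|_F$ satisfies $\mathbb EL^\ell\le\sigma^\ell$.*

*(ii) $\mathbb E\,\Phi(E)=0$ for every homogeneous polynomial $\Phi$ of degree $1,\dots,\ell$ in the entries of $E$, without complex conjugates.*

Nonzero real noise cannot satisfy (ii). Sections 4 and 5 show how to enforce it, starting from real data and without knowing $A$ or $B$. Define
$$\varepsilon(y)=\sigma\Big(\sum_{j=1}^p\frac1{r^2+|x_j-y|^2}\Big)^{1/2}+\frac{\sigma\sqrt\ell}{r},\qquad \varepsilon_i=\varepsilon(x_i).$$

**THEOREM 1 (spectral windows).** *Let Assumptions 1 and 2 hold. There is an event $\Omega$ of probability at least $1-p^{-2}$ on which, for every $y\in[0,1]^\kappa$ with $\varepsilon(y)\le c$, the matrix $\widehat M(y)$ is invertible and*
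$$\big\|A^{-1}\big(\widehat F(y)-F(y)\big)A\big\|\le C\varepsilon(y).$$

No separation of the eigenvalues is required here.

**3.2. The estimator.** Let $\mathcal Y$ be a maximal $r/10$-separated subset of $[0,1]^\kappa$.

1. Accept $y\in\mathcal Y$ if $\widehat F(y)$ has spectral radius at least $0.9$.
2. Retain a maximal set of accepted points whose mutual distances exceed $r$.
3. At each retained $y$, let $\widehat\lambda$ be the eigenvalue of $\widehat F(y)$ of largest modulus, and $\widehat P$ its spectral projector. Define $\widehat x$ by its coordinates
$$y_k+r\operatorname{tr}\big(\widehat P\,\widehat G_k(y)\big)/\widehat\lambda,\qquad k=1,\dots,\kappa .$$
4. Let $\widetilde y$ be the point of $[0,1]^\kappa$ nearest to $\operatorname{Re}\widehat x$. Report $\widehat x$ and the leading eigenvector $\widehat a$ of $\widehat F(\widetilde y)$.

Points at which a step is undefined are dropped. The procedure needs $O(r^{-\kappa})$ inversions and eigendecompositions of matrices of order at most $dp$.

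Call component $i$ *resolved* if $\delta_i\ge10r$ and $\varepsilon_i\le c_0$, where $c_0$ is a sufficiently small constant depending on $\kappa$. Put $Z_k=E_k-D_kE_0$, and let $Z_{ji}\in\mathbb C^\kappa$ collect the $(j,i)$ entries of these matrices.

**THEOREM 2 (eigenvectors).** *Let Assumptions 1 and 2 hold. On $\Omega$, for every resolved $i$, exactly one retained point lies within $2r$ of $x_i$. Its output $(\widehat x_i,\widehat a_i)$ satisfies $|\widehat x_i-x_i|\le C\varepsilon_ir$. After rescaling $\widehat a_i$,*
$$\big|A^{-1}\widehat a_i-e_i\big|\le C\varepsilon_i,\qquad \Big|A^{-1}\widehat a_i-e_i-\sum_{j\ne i}\frac{(x_i-x_j)^\top Z_{ji}}{\rho_{ij}^2}\,e_j\Big|\le C\varepsilon_i^2.\tag{3.1}$$
*If $\max_i\varepsilon_i\le c_0$, at most $p$ points are retained.*

**THEOREM 3 (eigenvalues).** *Let Assumptions 1 and 2 hold. For every resolved $i$,*
$$\mathbb E\big[\,|\widehat x_i-x_i-Z_{ii}|\,1_\Omega\big]\le C\sigma\varepsilon_i .$$

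The linear term in (3.1) is the one obtained by linearizing the off-diagonal least-squares criterion for fixed $p$. The term $Z_{ii}$ is the first-order error of an oracle that knows $A$ and $B$ and takes ratios of the diagonal entries of the $A^{-1}\widehat S_kB^{-\top}$. Thus the two theorems are large-$p$ counterparts of Theorems 2 and 3 of Bonhomme, Jochmans and Robin [2014]. They apply to a resolved component even when other components are tied, and hence unidentified.

By (3.1), the sine of the angle between $\widehat a_i$ and $a_i$ is at most $C\|A\|\|A^{-1}\|\varepsilon_i$. A real estimate is the leading eigenvector of $\operatorname{Re}(\widehat a_i\widehat a_i^*)/|\widehat a_i|^2$. This matrix is positive semidefinite with trace one, so its second eigenvalue is at most $1/2$ and the squared sine at most doubles.

**3.3. Impact of $\kappa$.** For the lower bounds, let the $x_i$ be known and let $A=B$ be uniformly distributed on the orthogonal group. Given $A$, let the data be nondegenerate Gaussian, with mean and covariance smooth in $A$. Suppose that the Fisher information for the angle of a rotation of the pair $(a_i,a_j)$ in its plane is at most $\rho_{ij}^2/s_0^2$. Define
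$$v_i=\sum_{j\ne i}\min\Big\{1,\frac{s_0^2}{\rho_{ij}^2}\Big\},\qquad \nu_\kappa(p)=\begin{cases}p^2,&\kappa=1,\\ p\log p,&\kappa=2,\\ p,&\kappa\ge3.\end{cases}$$

**THEOREM 4 (lower bounds).** *In this experiment the following hold.*

*(i) Every estimator $\widehat a$ taking values in the real unit sphere satisfies*
$$\mathbb E[1-(\widehat a^\top a_i)^2]\ge v_i/(1+4v_i).$$

*(ii) Let $p\to\infty$ and $s_0^2\nu_\kappa(p)\to\infty$. For any eigenvalues in $[0,1]^\kappa$ and any $p$ such estimators $\widehat a_1,\dots,\widehat a_p$,*
$$\frac1p\sum_i\mathbb E\max_t(\widehat a_t^\top a_i)^2\to0 .$$

With $r=\min\{1,\delta_i/10\}$ we have $\varepsilon_i^2\le C\sigma^2(\sum_{j\ne i}\rho_{ij}^{-2}+\ell\delta_i^{-2})$. When $s_0\asymp\sigma$, the squared error of a resolved component therefore matches (i) up to a factor $\ell$. It matches up to a constant whenever the sum dominates $\ell\delta_i^{-2}$.

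## 4. Gaussian arrays

Suppose that we observe $S_k+N_k$, where $N=(N_0,\dots,N_\kappa)$ is real, centered and Gaussian. Its covariance matrix is known and has spectral norm at most $s^2$, but is otherwise arbitrary. Let $\iota=\sqrt{-1}$, simulate an independent copy $N'$, and set
$$\widehat S_k=S_k+N_k+\iota N_k'.$$
The law of $N+\iota N'$ is invariant under multiplication by $e^{\iota\theta}$. Hence Assumption 2 holds with $\sigma=s\|A^{-1}\|\|B^{-1}\|$.

If the covariance is unknown, two independent replicates $S'$ and $S''$ of the data serve equally well. One then uses $\widehat S=\frac12(S'+S'')+\frac\iota2(S'-S'')$.

**PROPOSITION 1 (thresholds).** *Let Assumption 1 hold, with the singular values of $A$ and $B$ in $[1/b,b]$ for some $b\ge2$. Constants may depend on $\kappa$ and $b$.*

*(i) Let $\kappa\ge2$, $\min_i\delta_i\ge p^{-1/\kappa}/b$ and $r=p^{-1/\kappa}/(10b)$. If $s^2\nu_\kappa(p)\le c$, then all components are resolved. With probability at least $1-p^{-2}$ the estimator reports exactly $p$ pairs, and*
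$$\max_i\sin^2\angle(\widehat a_i,a_i)\le Cs^2\nu_\kappa(p).$$
*For $\kappa=1$ the same holds with $p^2\log p$ in place of $\nu_1(p)$.*

*(ii) Let $\kappa\ge3$ and $r=p^{-2/5}$. Let the $x_i$ be independent draws from a density bounded by $b$, with the model holding conditionally on them. If $s^2p\le c$, then with probability tending to one at most $p$ pairs are reported, and all but $O_P(p^{4/5})$ components are recovered with squared sine at most $Cs^2p$.*

*(iii) Let the entries of $N$ be independent with variance $s^2$, and let $A=B$ be uniformly distributed on the orthogonal group. If $p\to\infty$ and $s^2\nu_\kappa(p)\to\infty$, the conclusion of Theorem 4(ii) holds.*

For example, take four slabs and white noise with $s=\tau/\sqrt p$, where $\tau$ is a small constant. In case (i), the spectral norm of the noise exceeds the smallest gap by a factor of order $p^{1/3}$, yet every $a_i$ is recovered within an angle $C\tau$. If $\tau\to0$ as $p\to\infty$, Theorem 3 also gives
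$$\operatorname{Re}\widehat x_i-x_i=\operatorname{Re}Z_{ii}+o_P(s).$$
The leading term is exactly normal and does not involve the simulated noise.

## 5. Factor models

We now consider identification through heteroskedasticity, in the tradition of Rigobon [2003]. Two blocks of $p$ outcomes satisfy
$$z=A\xi+u,\qquad z'=B\xi+u' .$$
There are $\kappa+1$ observed regimes. Within each, $\xi$, $u$ and $u'$ are centered and mutually uncorrelated. The covariance of $\xi$ is $I$ in regime $0$ and $D_k$ in regime $k$. The covariances of $u$ and $u'$ are unknown and may vary across regimes. Thus $\mathbb E[zz'^\top]=S_k$ in regime $k$.

**ASSUMPTION 3 (sampling).** *There are independent random samples $(z_{kt},z'_{kt})_{t\le n}$ from the regimes, with $n\ge\max\{p,\ell\}$. In each regime, $(A^{-1}z,B^{-1}z')$ is a $b$-Lipschitz image of a standard Gaussian vector.*

The factors need be neither Gaussian nor independent. To enforce Assumption 2(ii) we replace the weights $1/n$ of a sample average by complex numbers $w_1,\dots,w_n$, defined through
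$$\prod_{t=1}^n(1+w_t\zeta)=\sum_{m=0}^n\frac{\zeta^m}{m!}.$$
The following properties of the truncated exponential are classical (see Szegő [1924] and Buckholtz [1966]).

**LEMMA 2 (weights).** *We have $\sum_tw_t=1$, $\sum_tw_t^m=0$ for $2\le m\le n$, and $|w_t|\le8/n$.*

These weights cancel the cumulants of orders $2,\dots,n$, while inflating the variance by a bounded factor. Set $\widehat S_k=\sum_tw_tz_{kt}z_{kt}'^\top$.

**PROPOSITION 2 (sample size).** *Under Assumptions 1 and 3, Assumption 2 holds with $\sigma=Cb^2/\sqrt n$. Parts (i) and (ii) of Proposition 1 therefore hold, under their conditions on $A$, $B$ and the $x_i$, with $s^2=1/n$.*

*Conversely, let $(\xi,u,u')$ be Gaussian with $u$ and $u'$ standard normal, and let $A=B$ be uniformly distributed on the orthogonal group. If $p\to\infty$ and $n=o(\nu_\kappa(p))$, the conclusion of Theorem 4(ii) holds.*

For well-conditioned loadings and evenly separated variance profiles, order $p$ observations are thus necessary and sufficient with four or more regimes. Three regimes require order $p\log p$, and two require at least order $p^2$.

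## APPENDIX

We use two standard facts.

The first is the inequality of Pisier [1986, Theorem 2.2]. Let $g,g'$ be independent standard Gaussian vectors. Let $\Psi$ be locally Lipschitz into a finite-dimensional space with norm $\mathsf N$, with $\Psi(g)$ integrable. For $t\ge1$,
$$\big\|\mathsf N(\Psi(g)-\mathbb E\Psi(g))\big\|_{L^t}\le\tfrac\pi2\big\|\mathsf N(\Psi'(g)g')\big\|_{L^t}.\tag{A.1}$$

For the second, let $\Gamma$ be a centered Gaussian matrix whose real and imaginary parts have joint covariance at most the identity. For fixed matrices $Y,Y'$,
$$\begin{aligned}\big\|\,\|Y\Gamma Y'\|_F\big\|_{L^\ell}&\le C\big(\|Y\|_F\|Y'\|_F+\sqrt\ell\,\|Y\|\|Y'\|\big),\\ \big\|\,\|Y\Gamma Y'\|\,\big\|_{L^\ell}&\le C\big(\|Y\|_F\|Y'\|+\|Y\|\|Y'\|_F+\sqrt\ell\,\|Y\|\|Y'\|\big).\end{aligned}\tag{A.2}$$
For real matrices and independent standard entries, these follow from a second-moment calculation, Chevet's inequality and Gaussian concentration (Vershynin [2018]). The general case follows by adding an independent Gaussian matrix to complete the covariance, applying Jensen's inequality, and separating real and imaginary parts.

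Fix $y$, and let $H$ be as in Section 2.2. For any complex array $E$ put
$$R=H^{-1},\qquad \mathcal E=rI\otimes E_0+\sum_kJ_k\otimes(E_k-y_kE_0),\qquad Y_m=(R\mathcal E)^mR,$$
$$\Xi(E)=\|E_0\|+\max_{1\le m\le\ell}\big(r\|Y_m\|\big)^{1/m}.$$
Note that $\|R\|\le1/r$, $\|H\|\le C$, $\|\mathcal E\|_F\le C\|E\|_F$ and $\Xi(\zeta E)=|\zeta|\,\Xi(E)$. Also,
$$(I\otimes A^{-1})\widehat T(y)(I\otimes A)=\mathcal T_y(E):=r(I+I\otimes E_0)(H+\mathcal E)^{-1}.$$

**LEMMA 3 (powers of the noise).** *Under Assumption 2, $\|\Xi(E)\|_{L^\ell}\le C\varepsilon(y)$.*

PROOF. Put $\omega=\sqrt\ell+r\|R\|_F$ and use the norm $\mathsf N(Y)=\|Y\|_F+\omega\|Y\|$. Then $\mathsf N(R)\le2\omega/r$, and so $\sigma\mathsf N(R)\le C\varepsilon(y)$. Since $\omega\ge\sqrt\ell\ge1$, (A.2) gives
$$\|\mathsf N(Y\Gamma Y')\|_{L^\ell}\le C\,\mathsf N(Y)\,\mathsf N(Y').\tag{A.3}$$

Let $1\le m\le\ell$. The entries of $Y_m$ are homogeneous polynomials of degree $m$ in $E$, so $\mathbb EY_m=0$. With a dot denoting the derivative in $g$ in the direction $g'$,
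$$\dot Y_m=\sum_{t=0}^{m-1}Y_t\,\dot{\mathcal E}\,Y_{m-1-t}.$$
Given $g$, the matrix $\dot{\mathcal E}$ is centered Gaussian with covariance at most $CL^2$ times the identity.

Put $\beta_0=\mathsf N(R)$ and $\beta_m=\|\mathsf N(Y_m)\|_{L^{\ell/m}}$. Apply (A.1), then (A.3) conditionally on $g$, and then Hölder's inequality with $\frac m\ell=\frac1\ell+\frac t\ell+\frac{m-1-t}\ell$. This yields
$$\beta_m\le C\sigma\sum_{t=0}^{m-1}\beta_t\beta_{m-1-t}.$$
This is the Catalan recursion, so $\beta_m\le(4C\sigma\beta_0)^m\beta_0$. Because $\|Y_m\|\le\mathsf N(Y_m)/\omega$ and $r\beta_0/\omega\le2$,
$$\mathbb E\big(r\|Y_m\|\big)^{\ell/m}\le(C\varepsilon(y))^\ell .$$
Summing over $m$ and using $\ell^{1/\ell}\le2$ bounds the maximum in $\Xi$.

Finally, $\mathbb EE_0=0$. By (A.1) and (A.2), the $L^\ell$ norm of $\|E_0\|$ is at most $C\sigma(\sqrt p+\sqrt\ell)$. This is at most $C\varepsilon(y)$, because $r^2+|x_j-y|^2\le1+\kappa$. □

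**LEMMA 4 (expansion).** *If $\Xi=\Xi(E)\le1/2$, then $H+\mathcal E$ is invertible, $\|(H+\mathcal E)^{-1}\|\le C/r$, and*
$$\mathcal T_y(E)=rR+\Lambda_y+O(\Xi^2),\qquad \Lambda_y=-rR\Big(\sum_kJ_k\otimes Z_k\Big)R,\qquad\|\Lambda_y\|\le\Xi,$$
*where the remainder is measured in spectral norm.*

PROOF. Let $K=R\mathcal E$. By the choice of $\ell$,
$$\|K^\ell\|\le\|Y_\ell\|\|H\|\le C\,\Xi^\ell/r\le\Xi^2 .$$
Hence $I-(-K)^\ell$ is invertible, and
$$(H+\mathcal E)^{-1}=\big(I-(-K)^\ell\big)^{-1}\sum_{m<\ell}(-1)^mY_m .$$
Since $r\|Y_m\|\le\Xi^m$, we get $r(H+\mathcal E)^{-1}=rR-rY_1+O(\Xi^2)$. Multiply by $I+I\otimes E_0$. The linear term is $r(I\otimes E_0)R-rY_1$. It equals $\Lambda_y$ because $\mathcal E-H(I\otimes E_0)=\sum_kJ_k\otimes Z_k$. □

PROOF OF THEOREM 1. Let $\Omega$ be the event that, at every $y\in\mathcal Y$, $\Xi(E)$ is at most $e$ times the bound in Lemma 3. By Markov's inequality its complement has probability at most $(C/r)^\kappa e^{-\ell}\le p^{-2}$. On $\Omega$, Lemma 4 gives
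$$\mathcal T_y(E)=rR+\Lambda_y+O(\varepsilon(y)^2),\qquad\|\Lambda_y\|\le C\varepsilon(y),\tag{A.4}$$
at every grid point where $\varepsilon(y)$ is small enough.

For general $y'$ choose $y\in\mathcal Y$ with $|y-y'|\le r/10$. Then $\varepsilon(y)\le2\varepsilon(y')$. Put $V=r^{-1}J(y-y')\otimes I$, so that $\|V\|\le1/10$. From (2.1), $\widehat M(y')=(I+V\widehat T(y))\widehat M(y)$. Since $V$ commutes with $I\otimes A$, the matrix $\widehat M(y')$ is invertible and
$$\mathcal T_{y'}=\mathcal T_y(I+V\mathcal T_y)^{-1}.$$
The map $T\mapsto T(I+VT)^{-1}$ has bounded first and second derivatives on $\|T\|\le2$. Also, $\Lambda_y$ is the derivative of $\mathcal T_y$ at zero in the direction $E$. Taylor's theorem and the chain rule therefore extend (A.4) to $y'$. Applying $\operatorname{sc}$ proves the theorem. □

PROOF OF THEOREM 2. Work on $\Omega$. If $x_i$ is an eigenvalue nearest to $y$, then $\rho_{ij}\le2|x_j-y|$ for all $j$, so $\varepsilon(y)\le2\varepsilon_i$. If also $\varepsilon_i\le c_0$, Theorem 1 gives
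$$A^{-1}\widehat F(y)A=\operatorname{diag}_j[f_j(y)]+\Delta,\qquad\|\Delta\|\le C\varepsilon_i\le0.01 .$$
Every eigenvalue of $\widehat F(y)$ then lies within $0.01$ of some $f_j(y)$. Acceptance of $y$ forces $f_i(y)\ge0.89$, and so $|y-x_i|<r/2$. If $\max_i\varepsilon_i\le c_0$, distinct retained points thus have distinct nearest eigenvalues. This proves the last assertion.

*Selection.* Let $i$ be resolved. For $|y-x_i|\le2r$, the nearest eigenvalue is $x_i$, and $f_j(y)\le1/65$ for $j\ne i$. At the grid point nearest to $x_i$ we have $f_i(y)>0.99$. The disc of radius $0.01$ about $f_i(y)$ is disjoint from the other discs, so by continuity it contains an eigenvalue of $\widehat F(y)$. That grid point is therefore accepted.

All accepted points within $2r$ of $x_i$ lie within $r/2$ of it. They are less than $r$ apart, and more than $r$ from every other accepted point. Exactly one of them is retained.

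*Eigenvalue.* Fix $y$ with $|y-x_i|\le r/2$, so that $f_i(y)\ge0.8$. If $\|T-rR\|<1/10$, then $\operatorname{sc}T$ has a simple leading eigenvalue $\lambda(T)$. Its rank-one projector $P(T)$ is the contour integral of the resolvent over the circle of radius $1/4$ about $f_i(y)$. Hence
$$\gamma_k(T)=\operatorname{tr}\big(P(T)\operatorname{sc}[(J_k\otimes I)T]\big)/\lambda(T)$$
is holomorphic and bounded by $C$ on this ball. Its derivative is bounded by $C$ on the ball of half the radius.

By Lemma 1, $\gamma(rR)=(x_i-y)/r$. By invariance under similarity, the output at the retained point is
$$\widehat x_i=y+r\gamma(\mathcal T_y(E)).\tag{A.5}$$
Thus (A.4) gives $|\widehat x_i-x_i|\le C\varepsilon_ir$, and also $|\widetilde y-x_i|\le C\varepsilon_ir$.

*Eigenvector.* Now take $y=\widetilde y$. Let $v$ be the leading eigenvector of $\operatorname{diag}[f_j]+\Delta$, with eigenvalue $\lambda=1+O(\varepsilon_i)$. For $j\ne i$,
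$$(\lambda-f_j(\widetilde y))\,v_j=(\Delta v)_j,\qquad|\lambda-f_j(\widetilde y)|\ge1/2 .$$
So $v_i\neq0$, and on normalizing $v_i=1$ we get $|v-e_i|\le C\varepsilon_i$.

By the resolvent identity, $R$ at $\widetilde y$ equals $R$ at $x_i$ multiplied, on either side, by a matrix $I+O(\varepsilon_i)$. Consequently $f_j(\widetilde y)=f_j(x_i)+O(\varepsilon_i)$ uniformly in $j$, and $\Lambda_{\widetilde y}=\Lambda_{x_i}+O(\varepsilon_i^2)$. Up to a vector of norm $O(\varepsilon_i^2)$, we therefore have
$$v_j=\frac{(\operatorname{sc}\Lambda_{x_i})_{ji}}{1-f_j(x_i)},\qquad j\ne i .$$
At $y=x_i$ we have $h_i=rI$, and (2.3) gives
$$(\operatorname{sc}\Lambda_{x_i})_{ji}=\frac{(x_i-x_j)^\top Z_{ji}}{r^2+\rho_{ij}^2},\qquad1-f_j(x_i)=\frac{\rho_{ij}^2}{r^2+\rho_{ij}^2}.$$
This proves (3.1). □

PROOF OF THEOREM 3. The retained point is one of at most $C$ grid points within $r/2$ of $x_i$. It suffices to treat (A.5) at one fixed such $y$.

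By Lemma 4, $\Phi(E)=r\gamma(\mathcal T_y(E))$ is holomorphic and bounded by $Cr$ on the open set $\{\Xi(E)<c\}$. On this set,
$$\dot{\mathcal T}_y=r(I\otimes\dot E_0)(H+\mathcal E)^{-1}-\mathcal T_y\,\dot{\mathcal E}\,(H+\mathcal E)^{-1}$$
has spectral norm at most $C\|\dot E\|_F/r$. Hence $|\Phi'(E)\dot E|\le C\|\dot E\|_F$.

Expand $\Phi=\sum_m\Phi_m$ into homogeneous polynomials. Apply Cauchy's estimates to $\Phi(\zeta E)$ and $\Phi'(\zeta E)\dot E$ on the disc $|\zeta|<c/\Xi(E)$. For every array $E$ and every $m\ge1$ they give
$$|\Phi_m(E)|\le Cr\,(C\,\Xi(E))^m,\qquad|\Phi_m'(E)\dot E|\le C(C\,\Xi(E))^{m-1}\|\dot E\|_F .\tag{A.6}$$

The constant term is $x_i-y$. The first-order perturbation of $P$ has zero diagonal, so $\Phi_1$ depends on $\Lambda_y$ only through its $(i,i)$ block, $-rh_i^{-1}J(Z_{ii})h_i^{-1}$. For real $Z_{ii}$ this is also the block produced by moving $x_i$ in the direction $Z_{ii}$, a change that (A.5) recovers exactly. By complex linearity, $\Phi_1(E)=Z_{ii}$.

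For $2\le m\le\ell$, Assumption 2 gives $\mathbb E\Phi_m(E)=0$. By (A.1), (A.6), Hölder's inequality and Lemma 3,
$$\mathbb E|\Phi_m(E)|\le C\,\mathbb E\big[L(C\,\Xi)^{m-1}\big]\le C\sigma(C\varepsilon_i)^{m-1}.$$
These bounds sum to at most $C\sigma\varepsilon_i$.

On $\Omega$, the terms with $m>\ell$ contribute at most $Cr(C\varepsilon_i)^{\ell+1}$. Since $r\varepsilon_i\le\sigma(\sqrt p+\sqrt\ell)$, this is at most $C\sigma\varepsilon_i(\sqrt p+\sqrt\ell)2^{-\ell}\le C\sigma\varepsilon_i$. □

PROOF OF THEOREM 4. Fix $i\ne j$. Let $\partial$ denote differentiation along the rotation with $\partial a_i=a_j$ and $\partial a_j=-a_i$. The uniform measure is invariant under this rotation. Let $\psi$ be a function of $A$ and the data, with $\psi$ and $\partial\psi$ bounded. Integration by parts shows that $\mathbb E\,\partial\psi$ is minus the expectation of $\psi$ times the score. Therefore
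$$|\mathbb E\,\partial\psi|\le(\mathbb E\psi^2)^{1/2}\rho_{ij}/s_0 .\tag{A.7}$$

(i) Put $\alpha_j=\widehat a^\top a_j$ and $\mathcal R=1-\mathbb E\alpha_i^2=\sum_{j\ne i}\mathbb E\alpha_j^2$. Take $\psi=\alpha_i\alpha_j$, for which $\partial\psi=\alpha_j^2-\alpha_i^2$. Then (A.7) yields
$$\mathbb E\alpha_j^2\ge(1-2\mathcal R)_+^2\min\{1,s_0^2/\rho_{ij}^2\}.$$
Summing over $j$ gives $\mathcal R\ge(1-4\mathcal R)v_i$, which is the claim.

(ii) Put $\alpha_{tj}=\widehat a_t^\top a_j$ and
$$U=\sum_t\alpha_{ti}^4,\qquad\mu_j=\sum_t\alpha_{ti}^2\alpha_{tj}^2,\qquad\phi=\sum_t\alpha_{ti}^3\alpha_{tj},\qquad m_i=\mathbb E\frac U{1+U}.$$
Take $\psi=\phi/(1+U)$. We have $\phi^2\le U\mu_j$, $\partial\phi=3\mu_j-U$ and $\partial U=4\phi$. Hence $\psi^2\le\mu_j$ and $\partial\psi\le3\mu_j-U/(1+U)$. By (A.7),
$$m_i\le3\,\mathbb E\mu_j+(\mathbb E\mu_j)^{1/2}\rho_{ij}/s_0,\qquad\text{so}\qquad\mathbb E\mu_j\ge\tfrac16m_i^2\min\{1,s_0^2/\rho_{ij}^2\}.$$
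Sum over $j$ and then over $i$. Since the $\widehat a_t$ are unit vectors, $\sum_im_i^2v_i\le6p$. Moreover, $\mathbb E\max_t\alpha_{ti}^4\le2m_i$. It thus remains to show that $v_i\to\infty$ uniformly outside a set of $o(p)$ indices. As $v_i$ increases with $s_0$, we may decrease $s_0$ provided that $s_0^2\nu_\kappa(p)$ still diverges.

For $\kappa\ge3$, use $v_i\ge(p-1)\min\{1,s_0^2/\kappa\}$.

For $\kappa=1$, assume $s_0\le1$ and divide $[0,1]$ into $\lceil1/s_0\rceil$ equal intervals. Those holding fewer than $\sqrt{ps_0}$ points contain $o(p)$ points in total. Every other point has $v_i\ge\sqrt{ps_0}-1$.

For $\kappa=2$, assume $s_0^2\le1/p$. Put $\eta=(s_0^2p\log p)^{-1/2}$ and $\bar m=\lfloor\frac14\log_2p\rfloor$. Then $\eta\to0$ and $\eta\ge(\log p)^{-1/2}$. For $1\le m\le\bar m$, let $n_i(m)$ be the number of points in the dyadic square of side $2^{-m}$ containing $x_i$.

At each level, at most $\eta p$ indices have $n_i(m)<\eta p4^{-m}$. So all but $2\eta p$ indices have $n_i(m)\ge\eta p4^{-m}$ at half of the levels or more. For $j\ne i$, the sum of $s_0^24^m$ over the levels at which $x_i$ and $x_j$ share a square is at most $3\min\{1,s_0^2/\rho_{ij}^2\}$. For the indices just described, therefore,
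$$3v_i\ge s_0^2\sum_m4^m(n_i(m)-1)\ge\tfrac12s_0^2\bar m(\eta p-\sqrt p)\ge c/\eta$$
for large $p$, and this diverges. □

PROOF OF PROPOSITION 1. We may take $\sigma=b^2s$, and $\ell\le C\log p$.

(i) By a volume argument, the $m$th nearest neighbor of $x_i$ is at distance at least $c(m/p)^{1/\kappa}$. Hence
$$\varepsilon_i^2\le Cs^2p^{2/\kappa}\Big(\sum_{m<p}m^{-2/\kappa}+\log p\Big).$$
This is at most $Cs^2\nu_\kappa(p)$ for $\kappa\ge2$, and at most $Cs^2p^2\log p$ for $\kappa=1$. Apply Theorem 2.

(ii) Given $x_i$, the variables $(r^2+\rho_{ij}^2)^{-1}$, $j\neq i$, are independent and bounded by $p^{4/5}$. Their means are bounded because $|x|^{-2}$ is locally integrable for $\kappa\ge3$. By Chernoff's bound, their sum exceeds $Cp$ with probability at most $\exp(-cp^{1/5})$. So $\max_i\varepsilon_i^2\le Cs^2p$ with probability tending to one. Also, $\Pr(\delta_i<10r)\le Cpr^\kappa\le Cp^{-1/5}$. Apply Markov's inequality, and then Theorem 2 conditionally on the $x_i$.

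(iii) We have $\partial S_0=0$ and $\partial S_k=(x_{ik}-x_{jk})(a_ia_j^\top+a_ja_i^\top)$. The information is $2\rho_{ij}^2/s^2$, so Theorem 4 applies with $s_0^2=s^2/2$. □

PROOF OF LEMMA 2. Near zero, $\sum_t\log(1+w_t\zeta)=\zeta+O(\zeta^{n+1})$. Comparing coefficients gives the power sums. For $|\zeta|\le n/8$,
$$\Big|\sum_{m>n}\frac{\zeta^m}{m!}\Big|\le2(e/8)^{n+1}<e^{-n/8}\le|e^\zeta| .$$
The truncated series thus has no zero in this disc. Its zeros are the $-1/w_t$. □

PROOF OF PROPOSITION 2. Since $\sum_tw_t=1$, we can write $E=\sum_tw_tE^{(t)}$. The arrays $E^{(t)}$ are independent, identically distributed and centered, and have all moments finite.

Let $\lambda$ be a complex linear form. The $m$th cumulant of $\lambda(E)$, defined from its moments without conjugation, is $\sum_tw_t^m$ times that of $\lambda(E^{(1)})$. By centering and Lemma 2 it vanishes for $1\le m\le n$. Hence $\mathbb E\lambda(E)^m=0$ for these $m$. Powers of linear forms span the homogeneous polynomials, which proves Assumption 2(ii).

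Let $X_k$ and $X_k'$ be the $p\times n$ matrices with columns $A^{-1}z_{kt}$ and $B^{-1}z'_{kt}$. They are jointly $b$-Lipschitz in the underlying Gaussian vector. Differentiating $X_k\operatorname{diag}(w)X_k'^\top$ gives
$$L\le\frac{Cb}n\max_k(\|X_k\|+\|X_k'\|).$$
For unit vectors $v,v'$, the variable $v^\top X_kv'$ is centered and $b$-Lipschitz. Gaussian concentration and a union bound over $1/4$-nets of the two spheres bound the $L^\ell$ norm of $\|X_k\|$ by $Cb(\sqrt n+\sqrt p+\sqrt\ell)$. The same holds for $X_k'$. This proves Assumption 2(i) with $\sigma=Cb^2/\sqrt n$. The proofs of Proposition 1(i) and (ii) use the noise only through Assumption 2, and so carry over.

For the converse, in regime $k$ the vector $(z,z')$ has covariance
$$\Sigma_k=I+\begin{pmatrix}S_k&S_k\\S_k&S_k\end{pmatrix}\succeq I .$$
The information is therefore at most $\frac n2\sum_k\|\partial\Sigma_k\|_F^2=4n\rho_{ij}^2$. Theorem 4 applies with $s_0^2=1/(4n)$. □
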